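\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\kb}{\bar k}
\newcommand{\area}{\mathcal B}

\begin{document}
\begin{titlepage}
\begin{center}
{\LARGE\bf The Full Excitation Spectrum of Random\\[2mm]
Unrestricted Crew Scheduling Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.5in}

\noindent Abstract:

We consider the pairing of $N$ arrivals with $N$ departures, placed
independently and uniformly in a periodic schedule. The average fraction
$\gamma_m$ of pairings in the $m$th excited state is determined up to a
factor $1+o(1)$, uniformly over all levels $0\le m\le N-1$. Equivalently,
we find the asymptotic probability of each value of the minimal coverage
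of a circle by $N$ arcs with independent uniform endpoints. Within
$N^{3/5}$ of $N/2$, the answer is a Gaussian convolved with the law of the
Brownian excursion area. Below this window,
$\gamma_m\sim 2(N-2m)^2(N-m)^{-1}\binom Nm2^{-N}$, which extends the
ground-state law $2N2^{-N}$ of Lagerholm, Peterson and S\"oderberg. Above
it, $\gamma_m$ is given by an Eulerian number and the largest zero of a
Hermite polynomial. If the excitation is conditioned to equal
$m\sim\alpha N$, the ground-state energy is of order $N$ for $\alpha<1/2$
and of order $N^{1/3}$ for $1/2<\alpha<1$, with explicit constants.
\end{titlepage}

\section{Introduction}

When the tours of the crews are unrestricted, a periodic crew scheduling
problem separates into one assignment problem per airport. Each of $N$
arrivals is paired with one of $N$ departures, and the energy $E$ of the
pairing is the total waiting-time, measured in periods. It exceeds the
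ground-state energy $E_0$ by an integer $D$, the excitation.

The random version of this problem was studied by Lagerholm, Peterson and
S\"oderberg \cite{LPS}. They computed the first two moments of $E_0$ and
$D$, and gave generating functions for the average fraction $\gamma_m$ of
pairings with $D=m$. From the values for $N\le14$ they inferred that
$\gamma_0\sim2N2^{-N}$.

Several related results are known in other settings. The number
$1-\gamma_0$ is the probability that random arcs of uniform length cover a
circle, for which an exact formula is given in ref.~\cite{SH}. We claim no
novelty for the single case $m=0$. Multiple covering by arcs of equal
length is treated in ref.~\cite{Holst}. The Brownian excursion area, which
governs $E_0$, was met by Tak\'acs \cite{Takacs} in a railway problem. Its
Laplace transform in terms of Airy zeros is due to Darling and Louchard;
see the survey \cite{Janson}. For assignment on a line, the typical
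ground-state entropy is analyzed in ref.~\cite{CES}. We know of no earlier
asymptotic formula for $\gamma_m$ with $m$ growing with $N$.

Here we obtain such formulas for the whole spectrum, with a relative error
that tends to zero uniformly in $m$. Theorems \ref{low}, \ref{mid} and
\ref{high} cover the levels below, within and above the window
$|m-N/2|\le N^{3/5}$. The two sides are quite different. Below the window,
$\gamma_m$ is a binomial probability times a rational factor. For
$m/N\to\alpha\in(1/2,1)$ it follows the Eulerian numbers instead, with a
stretched exponential correction whose logarithm is of order $N^{1/3}$.
Theorem \ref{cond} finds the ground-state energy of the problems that
dominate these averages. On both sides it is far from the usual order
$\sqrt N$.

The main obstacle is that the formulas of ref.~\cite{LPS} give $\gamma_m$
as an alternating sum with large cancellations. We avoid this sum by first
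fixing the order of the arrivals and departures. The degeneracies are then
the coefficients of a polynomial with real zeros, and can be estimated
from its values at positive arguments, by the method reviewed in
ref.~\cite{Pitman}.

The sum over orderings is done with tridiagonal matrices. The link between
weighted paths and Hermite polynomials that we use is classical; see
e.g.\ refs.~\cite{Drake,DS}. For the low levels it gives an exact
reduction to a ballot problem. For the high levels it leads to a walk
penalized by its area. The cube-root scaling of such walks is well known
\cite{ISV}, but we need their total weight up to a factor $1+o(1)$.

Section 2 defines the ensemble and lists the published results on which
the proofs rely. Section 3 estimates the degeneracies for a fixed
ordering. The averages are computed in Section 4, and Section 5 sums up.

\section{The Random Scheduling Problem}

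\subsection{Pairings as Coverings of a Circle}

The $2N$ event times are independent and uniform on a circle of length
one. Reading the events from time $0$ gives a word $w$, called the
{\bf topology}, which is uniform among $\binom{2N}N$ possibilities. The
events cut $[0,1]$ into intervals of lengths $x_0,\ldots,x_{2N}$. These
lengths, the {\bf geometry}, are uniform on the simplex and independent
of $w$.

Let $S_i$ be the number of arrivals minus the number of departures among
the first $i$ events, and put $h_i=S_i-\min_j S_j$. The values of $h$ just
before the departures are the {\bf heights} $k_1,\ldots,k_N$. We write
\[
 K=\max_j k_j,\qquad \kb=\frac1N\sum_jk_j,\qquad
 v=\frac1N\sum_j(k_j-\kb)^2 .
\]
Each of $1,\ldots,K$ occurs as a height. The closed walk $h$ crosses every
edge $\{k-1,k\}$ equally often in the two directions, so
\begin{equation}\label{meanh}
 \frac1{2N}\sum_{i=1}^{2N}h_i=\kb-\frac12 .
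\end{equation}

A pairing gives $N$ arcs, each running forward from an arrival to its
departure. If $W(t)$ is the number of arcs covering $t$, then
$E=\int_0^1W(t)\,dt$. On the $i$th interval, $W-\min W$ equals $h_i$,
whatever the pairing. Moreover, $\min W=0$ can be achieved: start at a
time where $h=0$, and give each departure a crew that has already arrived.
Hence
\begin{equation}\label{cover}
 E_0=\sum_{i=0}^{2N}h_ix_i,\qquad D=\min_tW(t).
\end{equation}

The number $g_m$ of pairings with $D=m$ depends only on $w$. For a uniform
random pairing of a random problem,
\begin{equation}\label{gamma}
 \gamma_m=\Prob(D=m)=\frac{N!}{(2N)!}\sum_wg_m .
\end{equation}
In this combined ensemble the arcs are independent, and each has two
independent uniform endpoints.

\subsection{Conventions and Tools}

Averages are written $\av{\,\cdot\,}$, and $\av{\,\cdot\,}_p$ is the
average over pairings at fixed topology. Asymptotic statements refer to
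$N\to\infty$ and are uniform in the stated ranges. It therefore suffices
to prove them along arbitrary sequences of parameters. The letters $c,C$
denote positive constants that may change from line to line. We use the
following results.

\begin{enumerate}
\item[(T1)] Let $X$ be a sum of $q$ independent variables in $[-1,1]$, or
of $q$ numbers drawn without replacement from a list in $[-1,1]$. Then
$\Prob(|X-\av X|\ge x)\le2e^{-x^2/(2q)}$ \cite{Hoeffding}.

\item[(T2)] Let $F\subseteq\{1,\ldots,N\}^2$ be a Ferrers board, i.e.\ a
set whose rows are nested. The polynomial
$\sum_\pi x^{\#\{i:(i,\pi(i))\in F\}}$, summed over all permutations, has
only real zeros \cite{HOW}.

\item[(T3)] If the probability generating polynomial of $X$ has only real
zeros, and $X$ has variance $V>0$, then \cite{Pitman}
\[
 \sup_{m\in\mathbb Z}\left|\sqrt{2\pi V}\,\Prob(X=m)
 -e^{-(m-\av X)^2/(2V)}\right|\le C/\sqrt V .
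\]

\item[(T4)] The walk $S$ can be coupled to a standard Brownian bridge $B$
so that
\[
 \Prob\left(\max_i\left|S_i-\sqrt{2N}\,B\!\left(\tfrac i{2N}\right)\right|
 \ge x\right)\le(2N)^Ce^{-cx}
\]
\cite[Theorem 1.4]{Chatterjee}. The variable $\area=\int_0^1B-\min B$ has
the law of the area under a standard Brownian excursion \cite{Vervaat}.

\item[(T5)] The Hermite polynomials, defined by $\He_0=1$, $\He_1=x$ and
$\He_n=x\He_{n-1}-(n-1)\He_{n-2}$, satisfy $\He_n'=n\He_{n-1}$. Their
zeros are real, simple, symmetric about $0$ and strictly interlacing. For
fixed $j$ and $n\to\infty$, the $j$th largest zero obeys
\begin{equation}\label{zeros}
 \xi_{n,j}^2=4n+2+4a_jn^{1/3}+O(n^{-1/3}),
\end{equation}
where $0>a_1>a_2>\cdots$ are the zeros of the Airy function and
$a_1=-2.338\ldots$ This is ref.~\cite[\S18.16(v)]{DLMF}, with the zeros
rescaled by $\sqrt2$. We write $\xi_n=\xi_{n,1}$.
\end{enumerate}

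We also need the cumulant generating function of the uniform law on
$[-\frac12,\frac12]$,
\[
 \Lambda(s)=\log\frac{\sinh(s/2)}{s/2}.
\]
Near zero it equals $s^2/24+O(s^4)$. Its second derivative is of exact
order $(1+|s|)^{-2}$, its third derivative is bounded, and
$\Lambda'(s)\le s/12$ for $s\ge0$. Put $\sigma_s^2=(N+1)\Lambda''(s)$. For
$1\le m\le N$, let $\theta$ be the unique solution of
\begin{equation}\label{theta}
 \Lambda'(\theta)=\frac m{N+1}-\frac12 .
\end{equation}
Finally, $A_m$ denotes the Eulerian number that counts permutations of $N$
objects with $m-1$ descents.

\section{Degeneracies at Fixed Topology}

\subsection{The Product Formula}

We start from the relation between naive and proper degeneracies in
ref.~\cite{LPS}. It is a form of the factorization theorem for rook
polynomials \cite{GJW}, and we recall the short proof.

Rotate the word so that $h_0=0$, and call a pair forward if its arrival
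precedes its departure. Then $N-D$ is the number of forward pairs. The
first arrival is always in such a pair, so $D\le N-1$. The possible
forward pairs form a Ferrers board, so by (T2) the polynomial
$\sum_mg_mx^m$ has only real zeros.

Now supply $u$ labelled spare crews. Give each departure in turn either an
unused earlier arrival or an unused spare crew. This can be done in
$\prod_j(u+k_j)$ ways. If $r_q$ counts the sets of $N-q$ disjoint forward
pairs, the same number is $\sum_qr_q\,q!\binom uq$. Completing each such
set to a pairing shows that $r_q\,q!=\sum_mg_m\binom{N-m}{N-q}$.
Vandermonde's identity then gives
\begin{equation}\label{prod}
 \prod_j(u+k_j)=\sum_mg_m\binom{u+N-m}N .
\end{equation}
Both sides are polynomials in $u$. Putting $u=-n$, we obtain
\begin{equation}\label{b}
 b(n):=\prod_j(n-k_j)=\sum_mg_m\binom{n+m-1}N .
\end{equation}
For integers $n\ge1$ we have $b(n)=\prod_j(n-k_j)_+$, where
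$x_+=\max(x,0)$, because both products vanish when $n\le K$.

For an alternating word all heights equal one. Then eq.~(\ref{prod}) is
Worpitzky's identity, and $g_{m-1}=A_m$.

\subsection{Exponential Moments of the Excitation}

Define
\[
 Y=D+\kb-\frac{N+1}2,\qquad R(s)=e^{-(N+1)\Lambda(s)}\av{e^{sY}}_p .
\]
For $0<x<1$, eqs.~(\ref{prod}) and (\ref{b}) yield
\begin{align*}
 \sum_mg_mx^m&=(1-x)^{N+1}\sum_{n\ge0}x^n\prod_j(n+k_j),\\
 \sum_mg_mx^{N+1-m}&=(1-x)^{N+1}\sum_{n\ge1}x^n\prod_j(n-k_j)_+ .
\end{align*}
Take $x=e^{-|s|}$. For $s<0$ use the first line with $u=n+\kb$, and for
$s>0$ the second with $u=n-\kb$. The result is
\begin{equation}\label{R}
 R(s)=\sum_{\substack{u\in\mathbb Z\pm\kb\\u>0}}\rho(u)
 \prod_j\left(1\pm\frac{k_j-\kb}u\right)_+,\qquad
 \rho(u)=\frac{|s|^{N+1}u^Ne^{-|s|u}}{N!},
\end{equation}
with the upper signs for $s<0$. In that case the added terms with $n<0$
vanish, since some height equals one.

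The product in eq.~(\ref{R}) is at most one, by the inequality of
arithmetic and geometric means. The Gamma density $\rho$ is unimodal, with
maximum at most $|s|/\sqrt{2\pi N}$. On any interval, its lattice sum and
its integral thus differ by at most $|s|/\sqrt N$. Hence, for every
topology and every real $s$,
\begin{equation}\label{Rup}
 R(s)\le1+|s|/\sqrt N .
\end{equation}

Suppose in addition that $s=o(\sqrt N)$ and $sK=o(N)$. Up to an error
$o(1)$, the lattice sum of $\rho$ equals one and comes from the range
$\big||s|u/N-1\big|\le N^{-1/4}$. There $K/u\to0$, and the linear terms in
the logarithm of the product cancel. This logarithm is therefore
$-(1+o(1))Nv/(2u^2)$, which gives
\begin{equation}\label{Ras}
 R(s)=e^{-s^2v/(2N)}+o(1).
\end{equation}
Both estimates are trivial for $s=0$.

\subsection{Individual Degeneracies}

Assume that
\begin{equation}\label{hyp}
 |s|\le\log^2N,\qquad K\le N^{3/4},\qquad s^2v=O(N),
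\end{equation}
so that $\sigma_s\ge c\sqrt N/\log^2N$. Weight the pairings by $e^{sD}$.
In the weighted ensemble, the moment generating function of
$(Y-(N+1)\Lambda'(s))/\sigma_s$ at a fixed real $t$ is
\[
 \exp\left\{(N+1)\left[\Lambda\Big(s+\frac t{\sigma_s}\Big)-\Lambda(s)
 -\frac t{\sigma_s}\Lambda'(s)\right]\right\}
 \frac{R(s+t/\sigma_s)}{R(s)} .
\]
The first factor tends to $e^{t^2/2}$, since $N/\sigma_s^3\to0$. The
second tends to one by eq.~(\ref{Ras}), since $s^2v/N$ is bounded and
$v/(N\sigma_s^2)\le K^2/(N\sigma_s^2)\to0$. Thus the weighted mean of $Y$
is $(N+1)\Lambda'(s)+o(\sigma_s)$, and its weighted variance is
$(1+o(1))\sigma_s^2$.

The weighting only rescales the zeros of the generating polynomial, so
(T3) applies. Remove the weight again and write $z=m+\kb-(N+1)/2$. Under
(\ref{hyp}) we obtain, uniformly in $m$,
\begin{equation}\label{local}
 \frac{g_m}{N!}=
 \frac{e^{(N+1)\Lambda(s)-sz-s^2v/(2N)}}{\sqrt{2\pi}\,\sigma_s}
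 \left(e^{-(z-(N+1)\Lambda'(s))^2/(2\sigma_s^2)}+o(1)\right).
\end{equation}

Now let $m$ be such that $|\theta|\le\log^2N$, and take $s=\theta$.
Applied to level $m-1$ of an alternating word, eq.~(\ref{local}) gives the
familiar saddle-point formula
\begin{equation}\label{euler}
 \frac{A_m}{N!}\sim
 \frac{e^{(N+1)(\Lambda(\theta)-\theta\Lambda'(\theta))}}
 {\sqrt{2\pi}\,\sigma_\theta}.
\end{equation}
For a topology with $K\le N^{3/4}$ and $\theta^2v=O(N)$ we therefore have
\begin{equation}\label{fixed}
 g_m=A_m\,e^{-\theta\kb-\theta^2v/(2N)}
 \left(e^{-\kb^2/(2\sigma_\theta^2)}+o(1)\right).
\end{equation}
For an arbitrary topology, we combine
$g_m/N!\le e^{-\theta z}\av{e^{\theta Y}}_p$ with eqs.~(\ref{Rup}) and
(\ref{euler}) to get
\begin{equation}\label{upper}
 g_m\le C\sqrt N\,A_m\,e^{-\theta\kb}.
\end{equation}

\section{Averages over the Topology}

\subsection{Two Exact Relations}

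Let $J_n$ be the symmetric matrix with indices $0,\ldots,n-1$ whose
non-zero entries are $(J_n)_{k-1,k}=(J_n)_{k,k-1}=\sqrt{n-k}$. Deleting
the index $0$ leaves $J_{n-1}$, and expansion along the first row gives
$\det(x-J_n)=\He_n(x)$. Put
\[
 \tau_n=\Tr J_n^{2N}=\sum_j\xi_{n,j}^{2N},\qquad \tau_0=0 .
\]
The map $w\mapsto h$ identifies topologies with closed walks of length
$2N$ on the non-negative integers that visit $0$. Such a walk contributes
$b(n)$ to $\tau_n$, while the walks avoiding $0$ contribute $\tau_{n-1}$
in total. This gives the first relation,
\begin{equation}\label{Z}
 Z_n:=\sum_wb(n)=\tau_n-\tau_{n-1},\qquad n\ge1 .
\end{equation}

The second relation moves the minimum of $W$ to a fixed time. Define
$\phi_m=\Prob(W(0)=D=m)$, and note that $W(0)=D$ means $h_0=0$. By
Cramer's rule,
\[
 \left((x-J_n)^{-1}\right)_{00}=\frac{\He_{n-1}(x)}{\He_n(x)}
 =\frac{\He_n'(x)}{n\He_n(x)}=\frac1n\Tr(x-J_n)^{-1},
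\]
so $\tau_n=n(J_n^{2N})_{00}$. Together with eq.~(\ref{b}), this gives
\[
 \tau_n=\frac{(2N)!}{N!}\,n\sum_m\phi_m\binom{n+m-1}N,\qquad
 Z_n=\frac{(2N)!}{N!}\sum_m\gamma_m\binom{n+m-1}N .
\]
Insert these in eq.~(\ref{Z}) and use the identity
\[
 n\tbinom{n+m-1}N-(n-1)\tbinom{n+m-2}N
 =(N-m+1)\tbinom{n+m-1}N+m\tbinom{n+m-2}N .
\]
The sequences $\binom{n+m-1}N$, $n\ge1$, are linearly independent for
$0\le m\le N$, since their first non-zero terms occur at different $n$.
Comparing coefficients, we find
\begin{equation}\label{root}
 \gamma_m=(N-m+1)\phi_m+(m+1)\phi_{m+1}.
\end{equation}
For example, $N=2$ has $\phi_0=1/4$ and $\phi_1=1/12$. This gives
$\gamma_0=5/6$ and $\gamma_1=1/6$, as tabulated in ref.~\cite{LPS}.

\subsection{The Low Levels}

Each arc covers time $0$ with probability $1/2$. Hence
\begin{equation}\label{beta}
 \phi_m=\binom Nm2^{-N}\beta_m,\qquad
 \beta_m=\Prob\left(S_i\ge0\mbox{ for all }i\mid W(0)=m\right).
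\end{equation}
We estimate $\beta_m$ for $d=N-2m\ge N^{3/5}$. Put $\delta=d/N$ and
$T=\lceil\delta^{-2}\log^2N\rceil$, so that $T=o(N)$. In this subsection,
a probability is called negligible if it is $O(e^{-c\log^2N})$.

Label the arcs, and condition on the set of $m$ arcs that cover $0$. Give
these the sign $\epsilon_a=-1$, and the others $\epsilon_a=1$. The
orientation of an arc is independent of its unordered pair of endpoints.
The labels of the $2N$ events therefore form a uniform arrangement of
$1,1,\ldots,N,N$. Join equal labels by a chord. Then $S_i$ is the sum of
the signs of the chords with exactly one end among the first $i$
positions. Given the unlabelled chord diagram, the signs of any specified
chords are a sample without replacement from a list with mean $\delta$.

First consider $T\le i\le N$. Reveal the partner of the first unmatched
position, and do this $\lceil i/2\rceil$ times. Each time the position is
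at most $i$, and at least $N/2$ positions beyond $i$ are still free. The
partner thus lies beyond $i$ with conditional probability at least $1/4$.
By comparison with a binomial variable, at least $i/16$ chords contribute
to $S_i$, except with probability $2e^{-ci}$. Then (T1) gives
$\Prob(S_i<0)\le4e^{-c\delta^2i}$. By reflection and a union bound, it is
a negligible event that $S_i<0$ for some $T\le i\le2N-T$.

It remains to treat the two walks $(S_i)_{i\le T}$ and
$(S_{2N-i})_{i\le T}$. Reveal the labels in the block $1,\ldots,T$, and
then in the block $2N,\ldots,2N-T+1$. When $j$ labels have been revealed,
the next step of the current walk has conditional mean
\[
 \frac1{2N-j}\sum_a\nu_a\epsilon_a
 =\frac1{2N-j}\Big(2d-\sum_a(2-\nu_a)\epsilon_a\Big).
\]
Here $\nu_a=2$ if $a$ has not been seen, $\nu_a=1$ if it has been seen
once in the other block, $\nu_a=-1$ if it has been seen once in the
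current block, and $\nu_a=0$ if it has been seen twice. Each of the last
three classes has at most $2T$ chords and is determined by the unlabelled
diagram. By (T1), its signs have a sum of modulus at most $3\delta T$,
except with probability $2e^{-\delta^2T/4}$. Outside a negligible event,
all $2T$ conditional means therefore lie in a deterministic interval
\[
 [\delta_-,\delta_+]\subset(0,1],\qquad \delta_\pm=\delta\,(1+O(T/N)).
\]

Generate each step from a fresh uniform variable on $[0,1]$, going up when
that variable is below the conditional probability of an up-step. Outside
the negligible event, our two walks are then bounded below by two
independent simple random walks with drift $\delta_-$, and above by two
with drift $\delta_+$. A walk with drift $\delta_\pm$ stays non-negative
forever with probability $2\delta_\pm/(1+\delta_\pm)$. By (T1), the
probability that it first becomes negative after time $T$ is negligible.
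Consequently
\[
 \beta_m=\left(\frac{2\delta}{1+\delta}\right)^2(1+O(T/N))
 =\left(\frac{N-2m}{N-m}\right)^2(1+O(T/N)).
\]
By eqs.~(\ref{root}) and (\ref{beta}),
\[
 \gamma_m=\binom Nm2^{-N}\left[(N-m+1)\beta_m+(N-m)\beta_{m+1}\right].
\]
Inserting the estimate at $m$ and at $m+1$ proves the first main result.

\begin{theorem}\label{low}
Uniformly for $0\le m\le N/2-N^{3/5}$,
\[
 \gamma_m=\frac{2(N-2m)^2}{N-m}\binom Nm2^{-N}
 \left(1+O\left(\frac{N\log^2N}{(N-2m)^2}\right)\right).
\]
\end{theorem}

\subsection{The Central Levels}

Let $m=N/2+y\sqrt N$ with $|y|\le N^{1/10}$, and use the coupling (T4).
By (T4) and the Gaussian tail bounds for a Brownian bridge, the following
hold outside an event of probability $O(e^{-cN^{1/4}})$:
\begin{itemize}
\item The coupling error is at most $N^{1/4}$.
\item The process $\sqrt{2N}B$ varies by at most $N^{1/4}$ between
consecutive points $i/(2N)$.
\item The maximum of $|B|$ is at most $N^{1/8}$.
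\end{itemize}
Then $K=O(N^{5/8})$, and eq.~(\ref{meanh}) gives
\begin{equation}\label{karea}
 \kb=\sqrt{2N}\,\area+O(N^{1/4}).
\end{equation}
The variable $z$ of eq.~(\ref{local}) is thus
$\sqrt N(y+\sqrt2\,\area)+O(N^{1/4})$, which is $O(N^{5/8})$.

For each such topology, choose $s$ so that $(N+1)\Lambda'(s)=z$. Then
$s=O(N^{-3/8})$, so $s^2v/N\to0$ and $\sigma_s^2\sim N/12$. Furthermore,
\[
 (N+1)\Lambda(s)-sz=-\frac{6z^2}{N+1}+O(Ns^4)
 =-6(y+\sqrt2\,\area)^2+O(N^{-1/8}).
\]
Outside the exceptional event, eq.~(\ref{local}) now gives, uniformly,
\[
 \frac{g_m}{N!}\sim\sqrt{\frac6{\pi N}}\;e^{-6(y+\sqrt2\,\area)^2}.
\]
Both sides are bounded, so the exceptional event contributes
$O(e^{-cN^{1/4}})$ to their averages. The average of the right side is at
least $e^{-CN^{1/5}}$, as is seen by restricting to $\area\le C$. The
exceptional event can therefore be ignored, and we obtain the following.

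\begin{theorem}\label{mid}
Uniformly for $|m-N/2|\le N^{3/5}$, with $y=(m-N/2)/\sqrt N$,
\[
 \gamma_m\sim\sqrt{\frac6{\pi N}}\av{e^{-6(y+\sqrt2\,\area)^2}} .
\]
\end{theorem}

Thus $(D-N/2)/\sqrt N$ tends in law to $G/\sqrt{12}-\sqrt2\,\area$, where
$G$ is a standard normal variable independent of $\area$. The area has
mean $\sqrt{\pi/8}$ and second moment $5/12$ \cite{Janson}. The limit law
therefore has mean $-\sqrt\pi/2$ and variance $(11-3\pi)/12$, in agreement
with the moments in ref.~\cite{LPS}.

\subsection{Topologies Weighted by Their Area}

For $\theta>0$, eq.~(\ref{fixed}) favours topologies with small $\kb$. To
treat the high levels we therefore need the sum
\[
 \Omega_n=\sum_we^{-N\kb/n}.
\]
We will compare it with $Z_n$, which we evaluate first.

Let $2\le n\le N^{7/5}$. By (T5), all zeros of $\He_n$ other than
$\pm\xi_n$ have modulus at most $\xi_ne^{-cn^{-2/3}}$. Since
$Nn^{-2/3}\ge N^{1/15}$, eq.~(\ref{Z}) gives
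\[
 Z_n=2\xi_n^{2N}\left(1-(\xi_{n-1}/\xi_n)^{2N}+O(e^{-cN^{1/15}})\right).
\]
If $n\to\infty$, eq.~(\ref{zeros}) shows that
$(\xi_{n-1}/\xi_n)^{2N}=e^{-(1+o(1))N/n}$. If $n$ stays bounded, this
power tends to zero by interlacing. As $1-e^{-N/n}\ge cN^{-2/5}$, we
conclude that
\begin{equation}\label{Zas}
 Z_n\sim2\,\xi_n^{2N}\left(1-e^{-N/n}\right),\qquad 2\le n\le N^{7/5}.
\end{equation}

Next let $N^{9/10}\le n\le N^{7/5}$. Put $L=N^{1/100}$ and
$\ell=\lceil L\sqrt n\,\rceil$, and call a topology {\bf flat} if
\[
 \kb\le Ln^{1/3}\qquad\mbox{and}\qquad K\le2\ell .
\]
To show that flat topologies dominate $\Omega_n$, let $Q$ be the infinite
symmetric matrix with non-zero entries $Q_{k-1,k}=Q_{k,k-1}=e^{-k/(2n)}$,
$k\ge1$. It is a Hilbert--Schmidt operator; let $\mu$ be its operator
norm. Sorting the closed walks by their minimum gives
\[
 \mu^{2N}\le\Tr Q^{2N}=\frac{\Omega_n}{1-e^{-N/n}}\le N\Omega_n .
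\]
The entries of $Q$ dominate those of $J_n/\sqrt n$, so we also have
\[
 \mu\ge\xi_n/\sqrt n\ge2e^{-Cn^{-2/3}} .
\]

The topologies with $\kb>Ln^{1/3}$ contribute to $\Omega_n$ at most
\[
 4^Ne^{-LNn^{-2/3}}\le\mu^{2N}e^{-(L-2C)Nn^{-2/3}} .
\]
A topology with $K>2\ell$ visits $2\ell$ at one of $2N$ times, so these
topologies contribute at most $2N(Q^{2N})_{2\ell,2\ell}$. Let $\mathbf e$
be the unit vector at the index $2\ell$. There are $2^\ell$ walks of
$\ell$ steps from this index, each of weight at most $e^{-\ell^2/(2n)}$.
Hence
\[
 (Q^{2N})_{2\ell,2\ell}\le\mu^{2N-\ell}\,\|Q^\ell\mathbf e\|
 \le\mu^{2N}(2/\mu)^\ell e^{-\ell^2/(2n)}\le C\mu^{2N}e^{-L^2/2},
\]
where the last step uses $\ell n^{-2/3}\to0$. Together, these bounds give
\begin{equation}\label{nonflat}
 \sum_{w\ \mathrm{not\ flat}}e^{-N\kb/n}=O(e^{-L})\,\Omega_n .
\end{equation}

Every topology satisfies $0\le b(n)/n^N\le e^{-N\kb/n}$. For a flat one,
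\begin{equation}\label{square}
 \frac1{n^2}\sum_jk_j^2\le\frac{NK\kb}{n^2}=O(L^2Nn^{-7/6})=o(1),
\end{equation}
so that $b(n)/n^N\sim e^{-N\kb/n}$. Summing over $w$ and using
eq.~(\ref{nonflat}), we arrive at
\begin{equation}\label{Omega}
 \Omega_n\sim Z_n/n^N,\qquad N^{9/10}\le n\le N^{7/5}.
\end{equation}

\subsection{The High Levels}

Let $N/2+N^{3/5}\le m\le N-1$, and put $n=\lfloor(N+1)/\theta\rfloor$.
Eq.~(\ref{theta}) can be rewritten as
\begin{equation}\label{ntheta}
 \frac{N+1}\theta=N+1-m+\frac{N+1}{e^\theta-1},
\end{equation}
so $n\ge N+1-m\ge2$. From $\Lambda'(\theta)\le\theta/12$ we get
$n\le N^{7/5}$. The definition of $n$ also gives
$|\theta-N/n|\le(1+\theta)/n$. We will show that
\begin{equation}\label{key}
 \sum_wg_m\sim A_m\,Z_n/n^N .
\end{equation}

Suppose first that $\theta\le\log^2N$. Then $n\ge N/(2\log^2N)$, and the
estimates for flat topologies apply. A flat topology has $K\le N^{3/4}$
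and $\kb\le N^{0.48}=o(\sigma_\theta)$. It also satisfies
$(\theta-N/n)\kb\to0$, and $\theta^2v/N\to0$ by eq.~(\ref{square}). Thus
eq.~(\ref{fixed}) reduces to
\[
 g_m\sim A_m\,e^{-N\kb/n}.
\]
For any other topology, eq.~(\ref{upper}) and $\kb\le N$ give
$g_m\le e^{C\log^4N}A_me^{-N\kb/n}$. By eq.~(\ref{nonflat}), these terms
sum to $o(A_m\Omega_n)$. Hence $\sum_wg_m\sim A_m\Omega_n$, and
eq.~(\ref{key}) follows from eq.~(\ref{Omega}).

Suppose instead that $\theta>\log^2N$. Then eq.~(\ref{ntheta}) gives
$n=N+1-m$, and eq.~(\ref{b}) reads
\[
 b(n)=g_m+\sum_{q\ge1}g_{m+q}\binom{N+q}N .
\]
Since $\binom{N+q}N\le(N+1)\binom{N+q-1}N$ for $q\ge1$, we find
\[
 0\le b(n)-g_m\le(N+1)\,b(n-1)\le(N+1)e^{-N/n}\,b(n).
\]
The last step follows by comparing the products factor by factor. Thus
$\sum_wg_m\sim Z_n$. The same inequalities for an alternating word, with
$m-1$ and $n+1$ in place of $m$ and $n$, give $A_m\sim n^N$. This proves
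eq.~(\ref{key}) in the second case.

We now combine eqs.~(\ref{gamma}), (\ref{Zas}) and (\ref{key}), noting
that $1-e^{-N/n}\sim1-e^{-\theta}$. The result can be simplified when
$(N-m)/N^{3/4}\to\infty$. In that case $Nn^{-4/3}\to0$ and
$N/(n\theta)=1+O(1/n+1/N)$, so eq.~(\ref{zeros}) gives
\begin{equation}\label{expand}
 N\log\frac{\xi_n^2}{4n}=a_1Nn^{-2/3}+\frac N{2n}+o(1)
 =a_1\theta^{2/3}N^{1/3}+\frac\theta2+o(1).
\end{equation}
With $\binom{2N}N\sim4^N/\sqrt{\pi N}$, this completes the spectrum.

\begin{theorem}\label{high}
Let $\theta$ be given by eq.~(\ref{theta}), and put
$n=\lfloor(N+1)/\theta\rfloor$. Uniformly for $N/2+N^{3/5}\le m\le N-1$,
\[
 \gamma_m\sim\frac{2\,N!}{(2N)!}\,A_m\left(1-e^{-\theta}\right)
 \left(\frac{\xi_n^2}n\right)^N .
\]
If in addition $(N-m)/N^{3/4}\to\infty$, then
\[
 \gamma_m\sim4\sqrt{\pi N}\,\sinh(\theta/2)\,
 \exp\left(a_1\theta^{2/3}N^{1/3}\right)\frac{A_m}{N!}.
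\]
\end{theorem}

As a check, take $m=N-1$. For large $N$ we have $n=2$, $\xi_2=1$ and
$A_m\sim2^N$, so the formula gives $2\,N!/(2N)!$. This is the exact value,
since only the two alternating words reach this level, each with one
pairing.

\subsection{Typical and Dominant Problems}

The averages may be compared with the degeneracies of a typical problem.
Let $m/N\to\alpha\in(0,1)$, so that $\theta\to\theta_\alpha$, where
$\Lambda'(\theta_\alpha)=\alpha-1/2$. By (T4), $K/\sqrt N$ is bounded in
probability. Eqs.~(\ref{fixed}) and (\ref{karea}) then give
\begin{equation}\label{typical}
 \frac1{\sqrt N}\log\frac{g_m}{A_m}\ \longrightarrow\
 -\sqrt2\,\theta_\alpha\area\qquad\mbox{in law}.
\end{equation}
For $\alpha>1/2$, Theorem \ref{high} shows that the average degeneracy
exceeds the typical one by a factor exponential in $\sqrt N$. For
$\alpha<1/2$ the factor is exponential in $N$. Indeed, by
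eq.~(\ref{euler}) the typical exponential rate of $g_m/N!$ is
$\min_s[\Lambda(s)-s(\alpha-\frac12)]$. The binomial rate in Theorem
\ref{low} is the same expression with $\Lambda(s)$ replaced by
$\log\cosh(s/2)$, which is strictly larger for $s\ne0$.

The averages are thus dominated by rare problems. To find their
ground-state energy, we condition the combined ensemble on $D=m$.

First let $m\le N/2-N^{3/5}$ and $d=N-2m$. The minimum of $W$ is attained
just before an arrival. If $D=m$, some arrival is therefore covered by
exactly $m$ of the other arcs. Fix that arrival, and condition on which
arcs cover it. The arc lengths remain independent. Their means are $2/3$
for the covering arcs, $1/2$ for the arc of the fixed arrival, and $1/3$
for the rest. So $E-m$ has conditional mean $d/3+1/6$. For fixed
$\varepsilon>0$, a union bound and (T1) give
\[
 \Prob\left(D=m,\ |E_0-d/3|>\varepsilon d\right)
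 \le N\binom{N-1}m2^{1-N}\cdot2e^{-c\varepsilon^2d^2/N}.
\]
Since $d^2/N\ge N^{1/5}$, this is $o(\gamma_m)$ by Theorem \ref{low}.

Next let $m/N\to\alpha\in(1/2,1)$, so that $n$ is of order $N$. By
eqs.~(\ref{upper}), (\ref{Omega}) and (\ref{key}), a topology has
conditional probability at most $C\sqrt N\,e^{-N\kb/n}/\Omega_n$. For
every $n'$ of order $N$, eqs.~(\ref{zeros}), (\ref{Zas}) and (\ref{Omega})
give
\[
 \log\Omega_{n'}=N\log4+a_1N(n')^{-2/3}+O(1).
\]
Fix $t>-1$, take $n'=\lfloor n/(1+t)\rfloor$, and put $t_N=n/n'-1$, which
tends to $t$. Then
\[
 \av{e^{-t_NN\kb/n}\,\Big|\,D=m}\le C\sqrt N\,\frac{\Omega_{n'}}{\Omega_n}
 =\exp\left\{\frac N{n^{2/3}}
 \left[a_1\big((1+t)^{2/3}-1\big)+o(1)\right]\right\}.
\]
Markov's inequality, with small $t$ of either sign, shows that
$\kb/n^{1/3}\to\frac23|a_1|$ in conditional probability. Given $w$, the
geometry is independent of $D$. By eqs.~(\ref{meanh}) and (\ref{cover}),
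$E_0$ then has mean $\kb+O(1)$ and variance at most
$\sum_ih_i^2/(2N+1)^2=O(\kb)$. Chebyshev's inequality gives
$E_0/\kb\to1$, and we have proved the following.

\begin{theorem}\label{cond}
Condition a random pairing of a random problem on $D=m$. Then, in
probability,
\begin{align*}
 \frac{E_0}{N-2m}&\to\frac13
 &&\mbox{if }\ 0\le m\le N/2-N^{3/5},\\
 \frac{E_0}{N^{1/3}}&\to\frac{2|a_1|}{3\,\theta_\alpha^{1/3}}
 &&\mbox{if }\ m/N\to\alpha\in(1/2,1).
\end{align*}
\end{theorem}

\section{Conclusions}

For the local crew scheduling problem with independent uniform event
times, Theorems \ref{low}--\ref{high} give the average degeneracy
$N!\,\gamma_m$ of every level, up to a factor that tends to one uniformly.
By eq.~(\ref{cover}), they also give the law of the minimal coverage of a
circle by arcs with independent uniform endpoints, including both extreme
tails.

The ground-state law $2N2^{-N}$ is the first case of a binomial formula
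that holds up to $N/2-N^{3/5}$. At a level $m\sim\alpha N$ with
$\alpha<1/2$, the average comes from problems whose optimal waiting-time
is of order $N$. For $1/2<\alpha<1$ it comes from unusually well balanced
problems, with optimal waiting-time of order $N^{1/3}$. The cost of this
balance is the Airy factor in Theorem \ref{high}.

In both cases the average degeneracy at an extensive level is much larger
than that of a typical problem. For an individual schedule with $K$ of
order $\sqrt N$, the appropriate estimate at such levels is
eq.~(\ref{fixed}), which requires only the mean and the variance of the
heights.

\end{document}
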